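\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\T{{\cal T}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Can one have both the accuracy of Temporal Differences\\ and the stability of the Bellman Residual?\\ The exact trade-off for memoryless on-policy rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under on-policy sampling, the Temporal Difference method (TD) has a better worst-case approximation factor than Bellman Residual (BR) minimization, but it can spiral away from the true value when the architecture is nonlinear. We show that this conflict affects every memoryless update rule that sees trajectories of $n$ steps only through the rewards, the current predictions and their first derivatives. Let $\alpha$ be the approximation factor of such a rule on affine architectures, and $\Lambda$ the largest exponential rate per radian at which it can be led away from the value along a spiral. We prove that
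\[
\bigl(\alpha+\sqrt{\alpha^2-1}\bigr)\bigl(\Lambda+\sqrt{\Lambda^2+1}\bigr)\ \ge\ \frac{1+\gamma^n}{1-\gamma^n},
\]
where $\gamma$ is the discount factor. Equality holds along the segment of oblique projections that joins TD to BR, and this segment is the entire Pareto frontier. Without double sampling, the frontier shrinks to TD: one explicit analytic architecture leads away from the true value every such rule that solves realizable affine problems. A piecewise affine version of this architecture also defeats rules that use higher derivatives.
\end{abstract}

\section*{Introduction}

We study the evaluation of a fixed policy in a Markov Decision Process with function approximation. \citet{scherrer} showed that the {\bf Temporal Difference fixed point} (TD) and the {\bf Bellman Residual minimizer} (BR) are two oblique projections of the value. His experiments suggested that the first is usually more accurate and the second less risky, and he pointed to other projection directions as a source of new methods.

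When states are sampled from the stationary distribution, the contrast takes a precise form. On linear architectures, the worst-case approximation factor is of order $(1-\gamma)^{-1/2}$ for TD and $(1-\gamma)^{-1}$ for BR. On nonlinear architectures, gradient descent on the BR multiplies the initial error by at most $\frac{1+\gamma}{1-\gamma}$, while TD diverges on the spiral of \citet{tvr}. One would like an algorithm that keeps the good half of each. Failing that, one would like the stability of BR without its need for two independent successors of each state.

We prove that both goals are out of reach for memoryless first-order rules that see the states only through the approximator and the reward, and we determine exactly which compromises are possible. The rules are otherwise arbitrary. They need not be linear, continuous or derived from an objective, and they may use infinitely many samples at each step.

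Section~\ref{framework} defines rules, their accuracy and their instability. Section~\ref{examples} gives two small problems that look alike and call for opposite updates. Section~\ref{upper} analyzes the projections that lie between TD and BR. Section~\ref{main} contains the main result, which says that no rule improves on them. Section~\ref{single} treats rules that do not use double sampling.

\section{Framework and Notations}
\label{framework}

\paragraph{The model}
A {\bf problem} consists of a Markov kernel $P$ on a measurable state space, a stationary distribution $\xi$ of $P$, and a reward function $r\in L^2(\xi)$. All problems in this paper are thus on-policy. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(\xi)$, and a star for adjoints. Stationarity gives $\|P\|\le1$. For a discount factor $\gamma\in(0,1)$, let $\T f=r+\gamma Pf$ and $L=I-\gamma P$. The {\bf value} is $v=L^{-1}r$. The {\bf error} of a function $f$ is $\|f-v\|$, and its {\bf residual} is $f-\T f=L(f-v)$. We fix a number of steps $n\ge1$ and define $\beta$ and $a$ by
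\[
\beta=\gamma^n=\tanh a,\qquad\text{so that}\qquad e^{2a}=\frac{1+\beta}{1-\beta}.
\]

\paragraph{Architectures}
An {\bf architecture} is a $C^1$ curve $\theta\mapsto f_\theta$ in $L^2(\xi)$, with tangent $h_\theta=\partial_\theta f_\theta$. It is {\bf affine} if $f_\theta=f_0+\theta\phi$ for some feature $\phi\neq0$. In that case the {\bf best weight} is the $\theta$ of smallest error, and that error is the {\bf best error}. One parameter is enough for our lower bounds. The guarantees of Section~\ref{upper} also hold for several parameters.

\paragraph{Rules}
Fix a finite rooted tree of depth at most $n$. Draw the state at the root from $\xi$, and draw the children of each node independently according to $P$. Record $f_\theta$ and $h_\theta$ at every node, and $r$ at every node that is not a leaf. The probability law $\mu_\theta$ of this record is the {\bf observation}.

A {\bf rule} is such a tree together with an arbitrary real function $D(\theta,\mu_\theta)$, called the {\bf drift}. The drift stands for the expected increment of the parameter. The rule is {\bf single-sample} if its tree is a path. Any update computed from a fresh batch of records defines a rule in this way, whether it clips or reweights the TD errors, uses truncated traces, normalizes by batch statistics or takes a Gauss--Newton step. Auxiliary weights and target networks are covered when they are held at an equilibrium determined by the current observation, as in a two-time-scale analysis. The definition excludes memory of earlier predictions and direct access to the states.

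\paragraph{From TD to BR}
Let $B=\gamma^nP^n$. For $\eta\in[0,1]$, the {\bf residual rule} of \citet{baird}, in its $n$-step form, has drift
\begin{equation}
\label{resid}
D_\eta=-\ip{(I-\eta B)h_\theta}{f_\theta-\T^nf_\theta}.
\end{equation}
The case $\eta=0$ is TD, which is single-sample. The other cases use two paths from the root, and $\eta=1$ is gradient descent on the BR. Take $n=1$, a finite state space and a feature matrix $\Phi$, and let $\Xi=\mathrm{diag}(\xi)$. Then the drift vanishes at the solution of the projected equation of \citet{scherrer} with direction
\[
X_\eta=(1-\eta)X_{TD}+\eta X_{BR},\qquad X_{TD}=\Xi\Phi,\quad X_{BR}=\Xi L\Phi .
\]

\paragraph{Accuracy}
A rule {\bf has factor} $\alpha\ge1$ if, on every problem and every affine architecture, its drift points strictly toward the best weight whenever the error exceeds $\alpha$ times the best error. For a drift that is continuous in $\theta$, this says exactly that every solution of $d\theta/dt=D$ has limiting error at most $\alpha$ times the best error. A rule is {\bf consistent} if it has this property whenever the best error is $0$. Every rule with a finite factor is consistent.

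\paragraph{Instability}
A {\bf spiral of pitch} $\lambda>0$ is an architecture of the form
\[
f_\theta=v+e^{\lambda\theta}\left(\phi_1\cos\theta+\phi_2\sin\theta+\varepsilon_\theta\right),
\]
where $\phi_1,\phi_2$ are linearly independent, and $\varepsilon_\theta$ and $\partial_\theta\varepsilon_\theta$ tend to $0$ as $\theta\to-\infty$. A rule {\bf climbs} the spiral if its drift is positive for all $\theta$ below some $\theta_1$. It is then carried from arbitrarily small errors to a fixed positive one, and near $v$ each turn multiplies the error by about $e^{2\pi\lambda}$. The {\bf instability} $\Lambda$ of a rule is the supremum, over all problems, of the pitches of the spirals it climbs. We set $\Lambda=0$ if there are none.

Sampling noise does not stop the climb when steps are small. Start from $\theta_0<\theta_1$ with step size $\epsilon$. Suppose that on $[\theta_0-1,\theta_1]$ the unscaled increments have conditional mean at least $d>0$ and conditional variance at most $V$. Let $k=\lceil(\theta_1-\theta_0+1)/(\epsilon d)\rceil$. By Doob's inequality, the accumulated noise, stopped on leaving the interval, stays in $(-1,1)$ for $k$ steps with probability at least $1-k\epsilon^2V=1-O(\epsilon)$. On this event the iterates pass $\theta_1$.

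\section{Two Gaussian examples}
\label{examples}

Let $E$ be a Euclidean space and $U$ a linear map on $E$ with $\|U\|\le1$. The associated {\bf Gaussian problem} has state space $E$, distribution $\xi=N(0,I)$ and transitions
\[
s_1=U^*s_0+N(0,I-U^*U).
\]
We identify $f\in E$ with the linear function $s\mapsto\ip fs$, and we take $r\in E$. This identification preserves inner products, and $Pf=Uf$. If $U$ is orthogonal, the problem is deterministic. A one-step observation is then determined by the Gram matrix of
\begin{equation}
\label{gram}
f_\theta,\quad h_\theta,\quad r,\quad Uf_\theta,\quad Uh_\theta,
\end{equation}
however many successors are drawn. We regard $\C$ as a Euclidean plane, with $\ip xy=\re(x\bar y)$. In both examples $n=1$.

\paragraph{Example 1: a rotation}
Let $E=\C$ and $Ux=zx$, where $|z|\le1$ and $\im z>0$. Then $L$ is multiplication by
\begin{equation}
\label{ell}
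\ell=1-\gamma z=\ell_1(1-i\tau),\qquad \ell_1>0,\quad\tau>0.
\end{equation}
The norm of the residual is $|\ell|$ times the error, so here the BR is a perfect measure of quality. On the spiral $f_\theta=v+e^{(\lambda+i)\theta}$, the TD drift is $\ell_1(\tau-\lambda)e^{2\lambda\theta}$. Hence TD climbs it whenever $\lambda<\tau$. This is the mechanism discovered by \citet{tvr}. The choice $z=\gamma+i\sqrt{1-\gamma^2}$ gives $\tau=\gamma/\sqrt{1-\gamma^2}$.

\paragraph{Example 2: a reflection}
Suppose $|z|=1$, and replace the rotation by the reflection $\tilde Ux=z\bar x$. The feature $h=1$ has the same image $z$ under both maps. Consider the residual $\rho=\ell(\lambda-i)$. In Example~1 it means that $f-v=\lambda-i$. Since $\tilde U^2=I$, in Example~2 it means that $f-v$ equals
\begin{equation}
\label{y}
y=\frac{\rho+\gamma z\bar\rho}{1-\gamma^2}
=\lambda+i\,\frac{2\gamma z-1-\gamma^2}{1-\gamma^2}
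=\lambda+i\,(z\sinh2a-\cosh2a).
\end{equation}
If $0<\lambda<\im z\,\sinh2a$, then $\re y<0$. The weight of $h$ should then decrease in Example~1 and increase in Example~2, although the feature, its successor and the residual are the same.

\medskip
Our lower bounds develop this ambiguity. The next lemma reduces all of them to one step.

\begin{lemma}
\label{delay}
Every problem with discount $\beta$ has a delayed version with discount $\gamma$, together with a linear map $f\mapsto f^\uparrow$ that sends value to value and multiplies all norms by the same constant. An $n$-step observation of $f^\uparrow_\theta$ is a fixed function of a one-step observation of $f_\theta$. If the former is single-sample, so is the latter.
\end{lemma}

\begin{proof}
The states are the pairs $(s,j)$ with $0\le j<n$, distributed as $\xi$ times the uniform law. For $j\ge1$, the state $(s,j)$ has reward $0$ and moves to $(s,j-1)$. The state $(s,0)$ has reward $r(s)$ and moves to $(s',n-1)$, where $s'\sim P(s,\cdot)$. Put $f^\uparrow(s,j)=\gamma^jf(s)$. Then $v^\uparrow$ solves the new Bellman equation, and $\|f^\uparrow\|^2=\frac1n\sum_{j<n}\gamma^{2j}\|f\|^2$.

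A path of $n$ transitions from $(s,j)$ contains exactly one transition of $P$, and it cannot reach $(s',0)$ before its last node. The record is therefore a function of the independent variable $j$, of $r(s)$, and of the values of $f_\theta$ and $h_\theta$ at $s$ and at independent successors of $s$. A path needs only one successor.
\end{proof}

By acting on delayed problems, an $n$-step rule thus defines a one-step rule for the discount $\beta$. This rule inherits its factor and its consistency, and any spiral that it climbs lifts to a spiral of the same pitch. \emph{In the proofs of the lower bounds we may therefore assume that $n=1$ and $\beta=\gamma$.}

\section{Guarantees between TD and BR}
\label{upper}

Write $\Delta=f_\theta-v$. Since $f_\theta-\T^nf_\theta=(I-B)\Delta$, the drift (\ref{resid}) equals $-\ip{h_\theta}{M\Delta}$, where
\[
M=(I-\eta B^*)(I-B).
\]
Let $S=(M+M^*)/2$ and $K=(M-M^*)/2$. We will see that $\|x\|_S=\ip x{Sx}^{1/2}$ is a norm. Define $b\in[0,a]$ by $\eta\beta=\tanh b$.

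\begin{proposition}
\label{propupper}
(1) The residual rule has factor $\cosh(a+b)$. The same factor bounds the error of its fixed point on an affine space of any finite dimension.

(2) Its instability is at most $\sinh(a-b)$.

(3) On any $C^1$ architecture, with any finite number of parameters, every solution of its mean dynamics that avoids $v$ satisfies
\[
\|\Delta(t)\|\le e^{a+b}\,e^{\Theta(t)\sinh(a-b)}\,\|\Delta(0)\|.
\]
Here $\Theta(t)$ is the angle travelled by $\Delta$, that is, the length in the norm $\|\cdot\|_S$ of the path of $\Delta/\|\Delta\|_S$.
\end{proposition}

\begin{proof}
We have $M=(1-\eta)(I-B)+\eta(I-B)^*(I-B)$ and $\|B\|\le\beta$. The spectrum of $(I-B)^*(I-B)$ lies in $[(1-\beta)^2,(1+\beta)^2]$. Hence
\begin{equation}
\label{close}
\left\|\frac{M}{1+\eta\beta^2}-I\right\|\le q:=\frac{(1+\eta)\beta}{1+\eta\beta^2}=\tanh(a+b)<1.
\end{equation}
The same bound holds for $S$. So $S$ is positive definite, with condition number at most $\frac{1+q}{1-q}=e^{2(a+b)}$.

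On an affine architecture, the squared best error is $\|\Delta\|^2-\ip\phi\Delta^2/\|\phi\|^2$. If $\|\Delta\|$ exceeds $\cosh(a+b)=(1-q^2)^{-1/2}$ times the best error, then $|\ip\phi\Delta|>q\|\phi\|\|\Delta\|$. By (\ref{close}), $\ip\phi{M\Delta}$ then has the sign of $\ip\phi\Delta$, as required. With several features, let $\Pi$ be the orthogonal projection onto their span. The fixed point satisfies $\Pi M\Delta=0$, so $\|\Pi\Delta\|\le q\|\Delta\|$. This proves (1).

Put $\kappa=\sinh(a-b)$. We claim that for all real functions $x,x'$,
\begin{equation}
\label{sector}
2\,|\ip{Kx}{x'}|\le\kappa\left(\|x\|_S^2+\|x'\|_S^2\right).
\end{equation}
Let $\psi=x+ix'$, which we may take of norm $1$, and write $(\cdot,\cdot)$ for the Hermitian product. The claim says that $(M\psi,\psi)$ lies in the sector $\{|\im|\le\kappa\re\}$. With $\zeta=(B\psi,\psi)$, we have $|\zeta|\le\beta$ and
\[
(M\psi,\psi)=(1-\zeta)(1-\eta\bar\zeta)+\eta\left(\|B\psi\|^2-|\zeta|^2\right).
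\]
The second term is a nonnegative real number. The argument of the first is a harmonic function of $\zeta$, so it is enough to consider $\zeta=\beta e^{i\omega}$. In that case
\[
\cosh a\cosh b\,(1-\zeta)(1-\eta\bar\zeta)=\cosh(a+b)-\sinh(a+b)\cos\omega-i\kappa\sin\omega.
\]
The real part is at least $|\sin\omega|$ by Cauchy--Schwarz, which proves (\ref{sector}).

On a spiral, the average of $-e^{-2\lambda\theta}D_\eta$ over one turn converges, as the turn recedes to $-\infty$, to
\[
\tfrac\lambda2\left(\|\phi_1\|_S^2+\|\phi_2\|_S^2\right)+\ip{K\phi_1}{\phi_2}.
\]
By (\ref{sector}) this is positive if $\lambda>\kappa$, and then the spiral is not climbed. This proves (2).

For (3), the velocity $u=d\Delta/dt$ satisfies $\ip{M\Delta}u=-|d\theta/dt|^2\le0$. Decompose it as $u=c\Delta+u_\perp$ with $\ip{S\Delta}{u_\perp}=0$. We use $\ip{K\Delta}\Delta=0$, and we apply (\ref{sector}) to normalized vectors, to get
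\[
c\,\|\Delta\|_S^2\le-\ip{K\Delta}{u_\perp}\le\kappa\|\Delta\|_S\|u_\perp\|_S.
\]
Since $c=\frac d{dt}\log\|\Delta\|_S$ and $\frac{d\Theta}{dt}=\|u_\perp\|_S/\|\Delta\|_S$, it remains to integrate and to use the condition number of $S$.
\end{proof}

Moving from TD toward BR thus raises $a+b$ by exactly as much as it lowers $a-b$. At the BR end, part (3) bounds the growth of the error by $\frac{1+\beta}{1-\beta}$ on every architecture.

\section{The exact trade-off}
\label{main}

We now show that no rule can reduce the sum $(a+b)+(a-b)=2a$.

\begin{proposition}
\label{propmain}
Every rule with factor $\alpha$ and instability $\Lambda$ satisfies
\begin{equation}
\label{tradeoff}
\alpha\ge\frac1{\sqrt{1-\beta^2}}
\qquad\text{and}\qquad
\bigl(\alpha+\sqrt{\alpha^2-1}\bigr)\bigl(\Lambda+\sqrt{\Lambda^2+1}\bigr)\ge\frac{1+\beta}{1-\beta}.
\end{equation}
More precisely, let $\alpha=\cosh A$ with $A\ge0$, and let $0<\lambda<\sinh(2a-A)$. There are a deterministic problem and an analytic spiral of pitch $\lambda$ that is climbed by all rules with factor $\alpha$.

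Conversely, for every finite pair $(\alpha,\Lambda)$ with $\Lambda\ge0$ that satisfies (\ref{tradeoff}), some residual rule has factor $\alpha$ and instability at most $\Lambda$.
\end{proposition}

\begin{proof}
For the lower bounds we take $n=1$, by Lemma~\ref{delay}.

\emph{The bound on $\alpha$.} Choose $u_0,u_1,u_2\in\R^3$ with $\ip{u_j}{u_k}=\gamma^{|j-k|}$. The map $u_0\mapsto u_1$, $u_1\mapsto u_2$ is isometric, so it extends to an orthogonal map $U$. Consider the two Gaussian problems with rewards $\pm(u_0-\gamma u_1)$, whose values are $\pm u_0$, and the architecture $f_\theta=\theta u_1$. The reward is orthogonal to $u_1$ and $u_2$. By (\ref{gram}), the two observations at $\theta=0$ are equal. In both problems the error is $1$ and the best error is $\sqrt{1-\gamma^2}$, but the best weights are $\pm\gamma$. If $\alpha\sqrt{1-\gamma^2}<1$, the drift would have to be both positive and negative.

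\emph{The spiral.} Let $z=\tanh A+i/\cosh A$, so that $|z|=1$. On $E=\R\times\C$, take
\[
U(t,x)=(t,zx),\qquad r=(1-\gamma,0),\qquad v=(1,0),\qquad f_\theta=\bigl(1,e^{(\lambda+i)\theta}\bigr).
\]
Fix $\theta$, and let $\epsilon=e^{\lambda\theta}/\sqrt{1+\lambda^2}$. A rotation of the second coordinate commutes with $U$ and fixes $r$, so it does not change the observation. We may therefore replace $f_\theta$ and $h_\theta$ by
\[
f=\bigl(1,\epsilon(\lambda-i)\bigr),\qquad h=\bigl(0,\epsilon(1+\lambda^2)\bigr).
\]
Both vectors are orthogonal to $(\epsilon,i)$. Let $R_\epsilon$ be the reflection in the plane orthogonal to $(\epsilon,i)$. Consider a second Gaussian problem, with the orthogonal map $\tilde U_\epsilon=UR_\epsilon$, the same reward $r$, and the affine architecture $\theta'\mapsto f+(\theta'-\theta)h$. Since $\tilde U_\epsilon f=Uf$ and $\tilde U_\epsilon h=Uh$, the two observations at $\theta$ are equal. So are the two drifts.

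The value $\tilde v$ of the second problem satisfies
\[
(I-\gamma\tilde U_\epsilon)(f-\tilde v)=f-r-\gamma Uf=\epsilon\,\bigl(0,\ell(\lambda-i)\bigr).
\]
As $\epsilon\to0$, the map $\tilde U_\epsilon$ tends to $(t,x)\mapsto(t,z\bar x)$. By Example~2, $(f-\tilde v)/\epsilon$ tends to $(0,y)$, with $y$ given by (\ref{y}). For our choice of $z$,
\[
|\im y|=\cosh2a-\sinh2a\tanh A=\frac{\cosh(2a-A)}{\cosh A}.
\]
Expanding $\sinh2a=\sinh\bigl((2a-A)+A\bigr)$ then gives
\[
-\re y=\frac{\sinh2a}{\cosh A}-\lambda
=\sinh(2a-A)-\lambda+|\im y|\sinh A
>|\im y|\sinh A.
\]
Hence $\re y<0$ and $|y|>\alpha|\im y|$.

In the second problem, the error and the best error, divided by $\epsilon$, tend to $|y|$ and $|\im y|$. For all small $\epsilon$, the error therefore exceeds $\alpha$ times the best error. Moreover $\ip h{f-\tilde v}<0$, so the best weight is larger than $\theta$. A rule with factor $\alpha$ must have positive drift there, and hence it climbs the spiral. Letting $\lambda$ increase gives $\Lambda\ge\sinh(2a-A)$, which also holds trivially when $A\ge2a$. This is the second inequality in (\ref{tradeoff}).

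\emph{The converse.} In these variables, (\ref{tradeoff}) reads $A\ge a$ and $\Lambda\ge\sinh(2a-A)$. Apply Proposition~\ref{propupper} with $b=\min(A-a,a)$.
\end{proof}

The constants in parts (1) and (2) of Proposition~\ref{propupper} are therefore exact, and the residual rules trace the whole Pareto frontier. Its endpoints are
\[
\text{TD:}\quad\alpha=\frac1{\sqrt{1-\beta^2}},\ \ \Lambda=\frac\beta{\sqrt{1-\beta^2}};
\qquad\qquad
\text{BR:}\quad\alpha=\frac{1+\beta^2}{1-\beta^2},\ \ \Lambda=0.
\]
A rule whose factor is below that of BR, by however little, climbs some spiral. For $n=1$ and $\gamma=0.99$, the two endpoints are about $(7.1,\,7.0)$ and $(99.5,\,0)$, and any rule with factor $20$ has $\Lambda>2.3$.

Proposition~\ref{propmain} is about worst cases. For the most common kind of rule, stability also determines the solution on each individual problem. Take $n=1$. Call a rule a {\bf moment rule} if its drift is a function of the Gram matrix of $h_\theta$, $Ph_\theta$ and $f_\theta-\T f_\theta$, and if the sign of the drift is unchanged when this matrix is multiplied by a positive number. The residual rules are examples.

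\begin{proposition}
\label{proprigid}
Suppose that a moment rule, at some point of some problem, moves in a direction in which the norm of the residual has a positive derivative. Then there are a Gaussian problem and an analytic architecture on which its drift has a constant nonzero sign, and the error tends to infinity in the direction of the drift.
\end{proposition}

\begin{proof}
Let $h$ and $\rho$ be the tangent and the residual at that point, so that $D\cdot\ip\rho{Lh}>0$. Let $G$ be the Gram matrix of $h,Ph,\rho$. Choose $z\in\C$ with $\re z=\ip h{Ph}/\|h\|^2$ and $|z|=\|Ph\|/\|h\|\le1$. In $E=\C^2$, the vectors $\tilde h=(\|h\|,0)$ and $z\tilde h$ have the same Gram matrix as $h$ and $Ph$. Using the second coordinate, we can choose $\tilde\rho$ such that $\tilde h,z\tilde h,\tilde\rho$ have Gram matrix $G$.

Take $U=zI$ and $r=v=0$. Put $f_0=\tilde\rho/(1-\gamma z)$ and $\lambda=\ip{f_0}{\tilde h}/\|f_0\|^2$. Since $\ip\rho{Lh}=|1-\gamma z|^2\ip{f_0}{\tilde h}$, the number $\lambda$ has the sign of $D$. The Hermitian product of $\tilde h-\lambda f_0$ with $f_0$ is purely imaginary. Hence there is a skew-Hermitian matrix $J$ with $Jf_0=\tilde h-\lambda f_0$: in an orthonormal basis starting with $f_0/\|f_0\|$, this only prescribes a first column with an imaginary first entry.

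Let $f_\theta=e^{\lambda\theta}e^{\theta J}f_0$. The matrix $e^{\theta J}$ is unitary and commutes with $U$, so the Gram matrix at $\theta$ is $e^{2\lambda\theta}G$. The drift has the sign of $\lambda$ everywhere, and the error is $e^{\lambda\theta}\|f_0\|$.
\end{proof}

A moment rule that avoids this divergence can never move away from the BR solution of an affine architecture. If it converges to one point from all initial weights, that point is the BR solution.

The closest earlier results concern TD itself. \citet{tvr} gave a three-state spiral. \citet{ollivier} showed that TD is a gradient method when the chain is reversible, and \citet{bb} built divergent architectures for a broad class of irreversible chains. These constructions are tailored to the TD vector field, and they leave open the possibility that another update escapes them. Our spirals have the same shape. The additional ingredient is the second problem attached to each point, which shows that accuracy forces the outward step.

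\citet{baird} introduced the residual rules as a compromise between speed and convergence, and proposed to keep the update a descent direction for the BR. Proposition~\ref{propmain} shows that his family is optimal for another compromise, and Proposition~\ref{proprigid} shows that his descent condition is necessary for moment rules. The two endpoint factors are classical: that of TD is the bound of \citet{tvr} in the form recalled by \citet{scherrer}, and that of BR follows from Kantorovich's inequality. The first inequality in (\ref{tradeoff}) is a simple counterpart, in our model, of the optimality results of \citet{mou} and \citet{amortila}. The latter also study learners that see states only through their features.

\section{Rules without double sampling}
\label{single}

Every residual rule other than TD draws two paths from the same state. We now show that this is unavoidable. For single-sample rules, consistency alone forces the full instability of TD. The reason is that a wrong function can be the exact value of another problem with the same observation.

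\begin{lemma}
\label{twin}
Let $n=1$. In a Gaussian problem, let $f,h\in E$ and $w=f+ch$ with $c\in\R$. Suppose that $w-\T w$ is orthogonal to $f$, $h$ and $r$. Then there is another problem, with functions $\tilde f$ and $\tilde h$, whose single-sample observation is that of $f$ and $h$ and whose value is $\tilde f+c\tilde h$.
\end{lemma}

\begin{proof}
Let $Y_t=(f(s_t),h(s_t))$ and $R=r(s_0)$. The new state space is $\R^2\times\R$. From $(y,\varrho)$, draw $y'$ from the law of $Y_1$ given $(Y_0,R)=(y,\varrho)$. Then draw $\varrho'$ from the law of $R$ given $Y_0=y'$. Since $Y_0$ and $Y_1$ have the same law, the law of $(Y_0,R)$ is stationary. Use the three coordinates as $\tilde f$, $\tilde h$ and the reward. The observation is the law of $(Y_0,R,Y_1)$, as before. The residual of $\tilde f+c\tilde h$ is
\[
\E\bigl[w(s_0)-r(s_0)-\gamma w(s_1)\mid Y_0,R\bigr]=\E\bigl[(w-\T w)(s_0)\mid Y_0,R\bigr].
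\]
This vanishes, because the variables are centered and jointly Gaussian and $(w-\T w)(s_0)$ is uncorrelated with $(Y_0,R)$.
\end{proof}

If $h\ne0$ and $c>0$ in this lemma, every consistent single-sample rule has positive drift at the point $f$ with tangent $h$. It remains to find a curve on which this happens everywhere.

\begin{proposition}
\label{propsingle}
Let $\tau=\beta/\sqrt{1-\beta^2}$ and $0<\lambda<\tau$. There are a problem and an analytic spiral $(f_\theta)_{\theta\in\R}$ of pitch $\lambda$ such that:

(1) the error increases strictly with $\theta$, from $0$ at $-\infty$ to $\tau\|v\|>0$ at $+\infty$;

(2) every consistent single-sample rule has positive drift at every $\theta$.

\noindent In particular, all these rules have $\Lambda\ge\tau$, which is the instability of TD.
\end{proposition}

\begin{proof}
By Lemma~\ref{delay}, take $n=1$. Let $E=\C^2$ and $U=zI$ with $z=\gamma+i\sqrt{1-\gamma^2}$, so that (\ref{ell}) holds with the present $\tau$. Let $v=(1,0)$ and $r=(\ell,0)$. For $p\ge0$ and $x\in\C$, define
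\[
F(p,x)=\frac{\bigl(1+p(1-i\tau),\ x\bigr)}{1+p}=v+\frac{(-i\tau p,\ x)}{1+p}.
\]
Let $w=F(\tilde p,\tilde x)$. Its residual is $\ell\,(-i\tau\tilde p,\ \tilde x)/(1+\tilde p)$. This is orthogonal to $r$, and hence to $(1-i\tau,0)=r/\ell_1$. It follows that
\[
\ip{w-\T w}{F(p,x)}=\frac{\ell_1\left[\re\bigl((1-i\tau)\tilde x\bar x\bigr)-\tau^2\tilde p\right]}{(1+p)(1+\tilde p)}.
\]
The residual of $w$ is therefore orthogonal to $r$, to $F(p,x)$ and to $w$ as soon as
\begin{equation}
\label{key}
\tau^2\tilde p=|\tilde x|^2=\re\bigl((1-i\tau)\tilde x\bar x\bigr).
\end{equation}

Now set
\[
t=\frac{\tau-\lambda}{1+\lambda^2}>0,\qquad k=1+t(\lambda+i),\qquad\sigma^2=\frac{\tau^2(1+2t\lambda)}{|k|^2},
\]
and define the architecture by
\[
f_\theta=F(p,x),\qquad p=e^{2\lambda\theta},\qquad x=\sigma e^{(\lambda+i)\theta}.
\]
As $\theta\to-\infty$, we have $f_\theta-v=(0,x)+O(e^{2\lambda\theta})$, and the remainder has a derivative of the same order. So this is a spiral of pitch $\lambda$. With $u=p/(1+p)$, the squared error is $(\tau^2-\sigma^2)u^2+\sigma^2u$. Since $0<\sigma^2\le\tau^2$, this proves (1).

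For (2), let
\[
\tilde p=p+t\,\partial_\theta p=(1+2t\lambda)p,\qquad\tilde x=x+t\,\partial_\theta x=kx.
\]
The first equality in (\ref{key}) holds by the choice of $\sigma$. The second holds because
\[
|k|^2=1+2t\lambda+t^2(1+\lambda^2)=1+t\lambda+t\tau=\re\bigl((1-i\tau)k\bigr).
\]
Since $F$ is an affine map divided by an affine scalar function, the quotient rule gives
\[
w=F(\tilde p,\tilde x)=f_\theta+c\,h_\theta,\qquad c=t\,\frac{1+p}{1+\tilde p}>0.
\]
The residual of $w$ is orthogonal to $f_\theta$ and $w$, and so also to $h_\theta$. Finally $h_\theta\neq0$, because the error has a positive derivative. Lemma~\ref{twin} applies.
\end{proof}

The damage is large. For $n=1$ the limiting error is $\frac\gamma{1+\gamma}\cdot\frac{\|r\|}{1-\gamma}$, whereas the zero function has error at most $\frac{\|r\|}{1-\gamma}$ on every problem. Fast mixing does not remove the phenomenon. For $n=1$ the proof works for any $z$ with $|z|<1$ and $\im z>0$, with the corresponding $\tau$ from (\ref{ell}).

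One may hope that curvature information helps. A {\bf rule of any order} is defined as before, except that the record may also contain the higher derivatives of $f_\theta$ in $\theta$. We test such rules on continuous piecewise affine architectures, where the drift is defined away from the corners.

\begin{proposition}
\label{proppoly}
Let $\tau=\beta/\sqrt{1-\beta^2}$.

(1) There are a problem and a piecewise affine architecture, whose error tends to $0$ at $-\infty$ and to $\tau\|v\|>0$ at $+\infty$, on which every consistent single-sample rule of any order has positive drift away from the corners.

(2) For all finite $\alpha$ and $C$, there are a problem with finitely many states and an architecture with finitely many affine pieces, such that the final error exceeds $C$ times the initial one. On this architecture, every single-sample rule of any order that has factor $\alpha$ on finite problems has positive drift away from the corners.
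\end{proposition}

\begin{proof}
Again take $n=1$, noting that Lemma~\ref{delay} preserves finiteness. Keep the problem and the map $F$ of the previous proof. Let
\[
g=1+\frac{i\tau}2,\qquad\sigma^2=\frac{\tau^2(1+\tau^2/2)}{1+\tau^2},\qquad p_j=|g|^{2j},\qquad x_j=\sigma g^j\qquad(j\in\mathbb Z).
\]
Interpolate linearly between the points $f_j=F(p_j,x_j)$. The limits of the error are as stated. The pair
\[
\tilde p=2p_{j+1}-p_j=(1+\tau^2/2)\,p_j,\qquad\tilde x=2x_{j+1}-x_j=(1+i\tau)\,x_j
\]
satisfies (\ref{key}) with $x=x_j$. Moreover
\[
F(\tilde p,\tilde x)=f_j+c_j(f_{j+1}-f_j),\qquad c_j=\frac{2(1+p_{j+1})}{2(1+p_{j+1})-(1+p_j)}>1.
\]
Lemma~\ref{twin} gives a comparison problem with an affine architecture that has the same observations on $(j,j+1)$ and contains its value at the weight $j+c_j$. All higher derivatives vanish on both sides. This proves (1).

For (2), keep finitely many consecutive pieces, enough for the ratio of the errors at the two ends to exceed $C$. Consider the original problem and the finitely many comparison problems. In each, list the vertex functions, the reward and the value. Choose one rounding map $Q:\R\to\R$ of finite range that changes every listed function by at most $\epsilon$ in norm. In each problem, merge the states on which the rounded functions agree, and use the induced law of $(s_0,s_1)$ to define a finite stationary chain with reward $Qr$. Interpolate between the rounded vertices.

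The equality of observations is preserved, because $Q$ is applied to variables with equal joint laws. In each finite problem, the residual of $Qv$ is a conditional expectation of $Qv(s_0)-Qr(s_0)-\gamma Qv(s_1)$, so its norm is at most $3\epsilon$. The new value is thus within $\epsilon+3\epsilon/(1-\gamma)$ of the old one.

Let $\epsilon\to0$. The ratio of the errors at the two ends eventually exceeds $C$. In the comparison problem for piece $j$, the best error tends to $0$, the best weight tends to $j+c_j$, and the error on $[j,j+1]$ stays bounded away from $0$. For small $\epsilon$, factor $\alpha$ therefore forces a positive drift on every piece.
\end{proof}

\citet[Section 11.6]{sb} showed that the BR cannot be identified from single trajectories seen through the features. Lemma~\ref{twin} rests on the same kind of aliasing. Their example rules out one objective, while Proposition~\ref{propsingle} applies to all consistent single-sample rules at once. The nonlinear gradient-TD methods of \citet{maei} use second derivatives and converge on smooth architectures. Their mean dynamics fall under Proposition~\ref{proppoly}. There is no contradiction, because the projected error that they minimize jumps at the corners.

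Some methods lie outside our model. Those of \citet{dai} and \citet{feng} bring in a separate critic or a kernel on the states. Tournaments such as that of \citet{vdl} compare distant candidates.

\section{Conclusion and Future Work}

For memoryless first-order rules under on-policy sampling, the choice between TD and BR cannot be avoided. Accuracy on affine architectures and stability on nonlinear ones obey the exact relation of Proposition~\ref{propmain}, and the oblique projections $(1-\eta)X_{TD}+\eta X_{BR}$, in their $n$-step form, realize all the optimal compromises. Longer trajectories help only by replacing $\gamma$ with $\gamma^n$. Among consistent single-sample rules, TD has both the smallest factor and the smallest instability.

These results are worst-case statements over architectures. They do not say that a given neural network contains a spiral that is reached in practice. Except in Proposition~\ref{proprigid}, they show growth from an arbitrarily small error to a fixed one, and not divergence to infinity.

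Some restriction on memory is necessary, since an algorithm that stores its initial function and tangent could run TD and halt on noticing that the architecture is not affine. It would be useful to know how much memory is needed to keep making progress safely. It also remains to find the exact frontier under off-policy sampling. Our lower bounds apply to any class of sampling distributions that includes the stationary ones, but the example of \citet{scherrer} shows that TD then has no finite factor in general.

\end{document}
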